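# The Echo State Threshold of High Dimensional Structured Recurrent Networks: a Gaussian Width Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a large recurrent network forgets its initial state. The network combines a deterministic stable linear system, which may contain oscillators, delays and Jordan blocks, with nonlinear feedback through a random matrix having a variance profile. Mean-field and spectral calculations predict stability thresholds for such networks, but they concern typical trajectories or the linearization at rest. The standard global guarantees use operator norms and can miss these thresholds by an arbitrarily large factor. We prove that the predicted threshold is exact for global, dimension-free exponential forgetting in two cases: any linear part with identically distributed weights, and any variance profile with a linear part that has a common peak frequency. Below the threshold, one event of high probability covers all initial states, all times, and all bounded inputs from a subspace of dimension proportional to the network size. The weights need only be sub-Gaussian. Outside the two cases we give a sufficient condition, and we show that stability of the linearization is then no longer enough.

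## I. Introduction

A recurrent network computes a function of its input history only if it forgets its initial state. This is the echo state property [1]. In practice one scales a random weight matrix until the linearization at rest is stable. The rule can fail for particular matrices [2], and Jaeger conjectured that it is valid for large unstructured random ones [3]. Many networks, however, have structure: their units have internal dynamics, and their weights have unequal variances. We ask where the threshold lies for the general model

$$s_{t+1}=Ms_t+BW\phi(Cs_t+b_t)+u_t. \tag{1}$$

Here $M,B,C$ are deterministic, $\phi$ acts entrywise, and $(b_t,u_t)$ is the input. The $n\times n$ matrix $W$ has independent centered entries with variances $S_{ij}$. It is drawn once and reused at every step.

Thresholds have been predicted in several cases, mostly in continuous time. Aljadeff, Stern and Sharpee [4] treat cell-type-dependent variances by mean-field theory and obtain the spectral radius of the variance profile. Muscinelli, Gerstner and Schwalger [5] treat units with internal linear dynamics and obtain the peak of the frequency response. Ahmadian, Fumarola and Miller [6] locate the spectrum of a non-normal matrix plus noise through the Frobenius norm of the resolvent; see [7] for rigorous spectral results. None of these calculations excludes other attractors, or inputs that destabilize the network.

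Global guarantees come from norm bounds, small-gain arguments and their weighted refinements [1], [2], [8]–[10]. For unstructured random weights, Zhang, Miller and Wang [11] prove contraction up to the spectral threshold for a pair of states fixed in advance. Wainrib and Galtier [12] point out that this does not give the echo state property, and they propose a local mean-field version of it. Counts of equilibria [13], [14] do not control driven trajectories, and bounds for independent layers [15] do not cover a reused matrix. The difficulty is that the worst state and the worst input depend on $W$.

To state our answer, put

$$G(z)=C(zI-M)^{-1}B,\qquad \Gamma(z)_{kj}=\sum_i|G(z)_{ki}|^2S_{ij},\qquad \kappa=\max_{|z|=1}\operatorname{spr}\Gamma(z), \tag{2}$$

where spr denotes the spectral radius. Suppose that $S$ is constant, or that all entries of $G$ peak at one frequency. Theorem 7 shows that (1) forgets its initial state at a dimension-free exponential rate **if and only if $\limsup_n\kappa<1$**. For $S_{ij}=g^2/n$, the threshold is

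$$g^2\max_{|z|=1}\tfrac1n\|C(zI-M)^{-1}B\|_F^2=1 .$$

This turns the discrete-time versions of the thresholds in [4]–[6] into global nonlinear statements. Jaeger's setting is the special case $M=0$, $B=C=I$. The criterion resembles mean-square stability tests for linear systems whose couplings are redrawn at each step [16]. Those tests average over frequency, whereas a reused matrix requires the maximum.

Section II fixes notation. Section III shows that $W$ scales the Gaussian width of a set of trajectories no more than an independent copy of $W$ would. Section IV converts small width into control of norms. Sections V and VI prove sufficiency and necessity. Section VII contains examples, and Section VIII concludes.

## II. Notation and Preliminaries

*1) Standing assumptions.* We consider a sequence of networks indexed by $n$. The dimension of $s_t$ is arbitrary. "W.h.p." means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\circ$ the entrywise product, and $\mathbf 1$ the all-ones vector.

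We write $W_{ij}=\sigma_{ij}X_{ij}/\sqrt n$, so that $S_{ij}=\sigma_{ij}^2/n$. The $X_{ij}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. For constants $K\ge1$ and $\lambda\in(0,1)$, we assume

$$\|M^t\|\le K\lambda^t,\qquad \|B\|,\|C\|,|\sigma_{ij}|\le K,\qquad \phi\in C^2,\quad |\phi|,|\phi''|\le K,\quad|\phi'|\le1 .$$

The letter $c$ denotes a finite constant that may change between lines. It never depends on $n$, or on the parameters $T,J,m,q,r,\varepsilon,\alpha$ introduced below. Further dependence is shown by subscripts. We have $\|W\|\le c$ w.h.p. [18, Thm. 4.4.5].

**Definition 1.** The networks have the *uniform echo state property* if for every $R$ there are $\alpha>0$, $D<\infty$ and $\rho<1$ with the following property. For any deterministic input subspaces $U$ of dimension at most $\alpha n$, w.h.p.

$$\|s_t-s_t'\|\le D\rho^t\|s_0-s_0'\| \tag{3}$$

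simultaneously for all $t$, all initial states of norm at most $R\sqrt n$, and all common input sequences $(b_t,u_t)\in U$ of norm at most $R\sqrt n$.

The inputs and initial states may be chosen after seeing $W$. Since $\phi$ is bounded, every trajectory enters a fixed ball of radius $O(\sqrt n)$. Hence trajectories from arbitrary initial states merge exponentially. Also, each admissible two-sided input has exactly one bounded state sequence, which is the property of [1].

*2) Paths and width.* Fix $T\in\mathbb N$, $\theta\in(\lambda,1)$ and $\mu\in[1,K]^n$. Constants may depend on $\theta$. A *path* is a matrix $Y\in\mathbb R^{n\times T}$ with columns $Y_0,\dots,Y_{T-1}$. Put

$$\theta_t=\theta^{T-1-t},\qquad \hat Y_{it}=\sqrt{\mu_i}\,\theta_tY_{it},\qquad \langle Y,Y'\rangle_*=\langle\hat Y,\hat Y'\rangle_F .$$

The *width* of a set of paths is

$$w(\mathcal K)=\tfrac1n\,\mathbb E\sup_{Y\in\mathcal K}\langle\xi,\hat Y\rangle_F ,$$

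where $\xi$ has i.i.d. standard Gaussian entries. Width is monotone, translation invariant, and additive under Minkowski sums.

Let $\mathcal B$ be the set of paths whose columns have norm at most $K\sqrt n$. Then $w(\mathcal B)\le c$, and $\|Y\|_*\le c\sqrt n$ on $\mathcal B$. The $\|\cdot\|_*$-projection $\Pi$ onto $\mathcal B$ is 1-Lipschitz and acts column by column. For $I\subset[n]$, the map $P_I$ sets the rows outside $I$ to zero.

In the coordinates $\hat Y$, a linear map $L$ on paths has $n\times n$ blocks $\hat L_{t\tau}$. We call $L$ *$\Lambda$-bounded* if the matrix $(\|\hat L_{t\tau}\|)$ has all row and column sums at most $\Lambda$. Its operator norm is then at most $\Lambda$. With $G_k=CM^{k-1}B$, the map

$$(\mathcal GY)_t=\sum_{\tau<t}G_{t-\tau}Y_\tau$$

is $c$-bounded, because $\theta>\lambda$.

For a deterministic path $Y$, let $N_L(Y)=\mathbb E\|LWY\|_*^2$. This is a deterministic quadratic form, which we also evaluate at random paths. The rows of $W$ are independent and centered, so for every partition of $[n]$,

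$$N_L=\sum_IN_{LP_I}. \tag{4}$$

*3) Known inequalities.*

(a) *Sudakov–Fernique* [18, Thm. 7.2.11]. Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. In particular, an $a$-Lipschitz map multiplies width by at most $a$.

(b) *Majorizing measures* [18, Ch. 8], [19, Thm. 4.1]. For a bounded Euclidean set $\mathcal T$, Talagrand's functional satisfies $\gamma_2(\mathcal T)\le c\,\mathbb E\sup_{x\in\mathcal T}\langle\xi,x\rangle$. If $\|F_x-F_y\|_{\psi_2}\le\|x-y\|$ on $\mathcal T$, then with probability at least $1-2e^{-u^2}$,

$$\sup_{x,y}|F_x-F_y|\le c\Big(\mathbb E\sup_x\langle\xi,x\rangle+u\operatorname{diam}\mathcal T\Big).$$

(c) *Suprema of chaos* [20, Thm. 3.1]. Let a set of matrices have operator norms at most $d_o$, Frobenius norms at most $d_F$, and Talagrand functional $\gamma_2$ in the operator norm. Let $X$ be a vector of i.i.d. entries with the law above. Then

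$$\sup_A\big|\|AX\|^2-\|A\|_F^2\big|\le c(\gamma_2^2+\gamma_2d_F+d_od_F)+u,$$

except with probability $2\exp\big(-c^{-1}\min\{u^2d_o^{-2}(\gamma_2+d_F)^{-2},\,ud_o^{-2}\}\big)$.

(d) *Independent sums* [21, Thm. I]. If $E=\sum_jE_j$ is a sum of independent centered $n\times n$ matrices, then

$$\mathbb E\|E\|^2\le c\log^2n\,\Big(\|\mathbb EEE^\top\|+\|\mathbb EE^\top E\|+\mathbb E\max_j\|E_j\|^2\Big).$$

## III. Gaussian Width under a Reused Random Matrix

In this section $T$ is fixed, and asymptotic notation may depend on it. Width tests $W$ in only $T$ directions, so we resample $W$ in those directions. For Gaussian entries this is the usual conditioning device, used for example in [17]. For general entries we match ranks.

**Lemma 2.** Let $\eta$ be a centered Gaussian $n\times T$ matrix with rows $\eta_i\in\mathbb R^T$ and covariance operator of norm $O(1)$. Put $\Sigma_j=\sum_iS_{ij}\mathbb E\eta_i\eta_i^\top$. One can construct $W$, independent of $\eta$, together with matrices $W'$ and $\zeta$ such that:

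1. $\eta,W',\zeta$ are independent, $W'$ has the law of $W$, and the rows of $\zeta$ are independent with laws $\mathcal N(0,\Sigma_j)$.
2. $\mathbb E\|W^\top\eta-\zeta\|_F^2=o(n)$.
3. W.h.p. $(W-W')\mathcal B\subset Z_\eta$. Here the compact set $Z_\eta$ depends only on $\eta$, and $w(Z_\eta)=o(1)$ uniformly in $\eta$.

*Proof.* Let $\ell=\lceil\log n\rceil$, $p=(2\ell^2+1)^T$ and $f_{ij}=\sigma_{ij}\eta_i$. For each $j$, round the vectors $f_{ij}$ to the grid $\ell^{-1}\mathbb Z^T$. Replace a rounded value by zero if it lies outside $[-\ell,\ell]^T$, or if fewer than $\sqrt n$ indices $i$ share it. Call the result $\bar f_{ij}$.

The nonzero level sets of $i\mapsto\bar f_{ij}$ are the *groups* of column $j$. There are at most $p$ of them, each of size at least $\sqrt n$. At most $p\sqrt n$ indices are discarded for having a rare value. Together with Gaussian tail bounds, this gives

$$\max_j\tfrac1n\,\mathbb E\sum_i\|f_{ij}-\bar f_{ij}\|^2=o(1). \tag{5}$$

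Take independent arrays $X',X''$ with the law of $X$, independent of $\eta$. Within each group of each column, let $X$ be the rearrangement of $X''$ that has the same ranks as $X'$, with ties broken at random. Outside the groups, let $X=X'$. Given $\eta$, the rank permutations are uniform and independent of $X''$. Thus $X$ has i.i.d. entries and is independent of $\eta$. Form $W$ and $W'$ from $X$ and $X'$.

*Items 1 and 2.* Rearrangement preserves group sums. By (5), row $j$ of $W^\top\eta$ therefore differs by $o(1)$ in $L^2$ from

$$n^{-1/2}\sum_iX''_{ij}\bar f_{ij}. \tag{6}$$

The entries of $n^{-1}\sum_if_{ij}f_{ij}^\top$ are Gaussian quadratic forms with variance $O(1/n)$. Hence the conditional covariance of (6) differs from $\Sigma_j$ by $o(1)$ in probability.

The coefficients in (6) are $O(\ell/\sqrt n)$, so Lindeberg's theorem applies along any subsequence on which $\Sigma_j$ converges. Second moments converge as well. The quadratic Wasserstein distance from the conditional law of (6) to $\mathcal N(0,\Sigma_j)$ thus tends to zero in probability, uniformly in $j$. Its square is at most $2n^{-1}\sum_i\|\bar f_{ij}\|^2+2\operatorname{tr}\Sigma_j$, which is bounded in $L^2$. So its expected square also tends to zero.

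Couple row $j$ of $\zeta$ optimally to (6), using fresh randomness for each $j$. Given $\eta$, the matrix $\zeta$ has a fixed law and is independent of $X'$. This proves items 1 and 2.

*Item 3.* Split each column of $X-X'$ into its group means and a remainder. This gives $W-W'=E^{\rm mean}+E^{\rm rem}$.

The variables $|I|^{-1/2}\sum_{i\in I}(X''_{ij}-X'_{ij})$, over all groups $I$ and columns $j$, are uniformly sub-Gaussian. W.h.p. all of them are at most $\ell$ in absolute value. If $\|y\|\le K\sqrt n$, then $\|y\|_1\le Kn$. Hence $E^{\rm mean}y$ lies in $Kp\ell\sqrt n$ times the absolutely convex hull of the vectors $\sigma_{\cdot j}\circ\mathbf 1_I/\sqrt{|I|}$. There are at most $np$ such vectors, each of norm at most $K$. The scaled hull therefore has unnormalized Gaussian width $O(p\ell\sqrt{n\log n})=o(n)$.

For the remainder, put

$$\vartheta=\max_{I,j}\frac1{|I|}\sum_{i\in I}(X_{ij}-X'_{ij})^2 .$$

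Let $X_*$ be the largest absolute entry of $X'$ and $X''$, and let $F',F''$ be their empirical distribution functions in a group. Rank matching gives $|I|^{-1}\sum_{i\in I}|X_{ij}-X'_{ij}|=\int|F'-F''|$. Thus $\vartheta\le4X_*^2\max_{I,j}\|F'-F''\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and Cauchy–Schwarz give $\mathbb E\vartheta=O(n^{-1/4}\log^{3/2}n)$.

Given $\eta$, the remainders in different groups and columns are independent. Each is exchangeable with sum zero. It is therefore centered, with covariance of norm at most $2\mathbb E[\vartheta\mid\eta]$. Each remainder column has squared norm at most $n\vartheta$. Applying (d) to the columns gives $\mathbb E\|E^{\rm rem}\|^2=O(\log^2n\cdot\mathbb E\vartheta)$. Hence $\|E^{\rm rem}\|\le n^{-1/10}$ w.h.p.

Let $Z_\eta$ consist of the paths whose columns lie within distance $Kn^{2/5}$ of the scaled hull. This set satisfies item 3. ∎

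A *family* assigns a nonempty compact set $\mathcal K(A,Z)\subset\mathcal B$ to each matrix $A$ and each nonempty compact set $Z$ of disturbance paths, continuously in $A$. It is *admissible* if, for some deterministic linear map $H$ of norm $O(1)$,

$$Z+H(A-A')\mathcal B\subset Z'\quad\Longrightarrow\quad\mathcal K(A,Z)\subset\mathcal K(A',Z'). \tag{7}$$

That is, a change of weights can be absorbed into the disturbance. For $\omega>0$, let $\bar w_\omega(\mathcal K)$ be the infimum of those $x$ for which

$$\sup_{Z:\,w(Z)\le\omega'}\mathbb P\big(w(\mathcal K(W,Z))>x\big)\to0\qquad\text{for every }\omega'<\omega .$$

The supremum is over deterministic $Z$. We define $\bar w_\omega(LW\mathcal K)$ in the same way from the sets $LW\mathcal K(W,Z)$.

**Theorem 3.** Let $\mathcal K$ be admissible. Let $L$ be deterministic, of norm $O(1)$, with $N_L(Y)\le\nu^2\|Y\|_*^2$ for all $Y$. Then

$$\bar w_\omega(LW\mathcal K)\le\nu\,\bar w_\omega(\mathcal K).$$

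*Proof.* Define $\eta$ by $\langle\eta,Y\rangle_F=\langle\xi,\widehat{LY}\rangle_F$, and apply Lemma 2. Fix $x>\bar w_\omega(\mathcal K)$ and a set $Z$ with $w(Z)\le\omega'<\omega$. Then

$$w(LW\mathcal K(W,Z))=\mathbb E[F\mid W],\qquad F=\tfrac1n\sup_{Y\in\mathcal K(W,Z)}\langle W^\top\eta,Y\rangle_F .$$

Put $Z'=Z+HZ_\eta$, so that $w(Z')\le\omega'+o(1)$. By (7) and items 2 and 3,

$$F\le\tfrac1n\sup_{Y\in\mathcal K(W',Z')}\langle\zeta,Y\rangle_F+o_{L^1}(1). \tag{8}$$

On the event where item 3 fails, we have used $\mathcal K\subset\mathcal B$ and $\mathbb E\|\zeta\|_F^2=O(n)$.

The index set in (8) is independent of $\zeta$, and $\mathbb E\langle\zeta,Y\rangle_F^2=N_L(Y)$. Given $(\eta,W')$, the first term on the right has mean at most $\nu\,w(\mathcal K(W',Z'))$ by (a). Its variance is $O(1/n)$ by Gaussian concentration.

Since $W'$ is independent of $Z'$, the width $w(\mathcal K(W',Z'))$ is at most $x$ w.h.p. It is also bounded. Therefore $\mathbb E(F-\nu x)_+\to0$, uniformly in $Z$. Jensen's inequality gives the same conclusion for $\mathbb E[F\mid W]$. ∎

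## IV. From Width to Norms by Leaving Out Blocks

Small width alone does not control norms: the set containing only a top singular vector of $W$ has width zero. We combine it with a block version of the cavity argument.

Fix $q$, and partition $[n]$ into $q$ blocks of size at most $2n/q$. Call a random set *$(I,x)$-thin* if it equals $\mathcal K(W,Z)$, where:

- $\mathcal K$ is admissible and does not depend on the rows of $A$ in $I$;
- $Z$ is deterministic;
- for some $\omega>0$ independent of $n$, we have $w(Z)\le\omega/2$ and $\bar w_\omega(\mathcal K)\le x$.

**Theorem 4.** Fix $\Lambda\ge1$ and $\varepsilon\in(0,1]$. For each block $I$ and each integer $1\le r\le\sqrt{\Lambda q}$, let $\mathcal K_{I,r}$ be $(I,r\varepsilon/\sqrt q)$-thin. Let $L$ be deterministic and $\Lambda$-bounded, and let $x$ be a deterministic path with $\|x\|_*\le\Lambda\sqrt n$. Then w.h.p.

$$\big|\,\|LWv+x\|_*^2-\|x\|_*^2-N_L(v)\big|\le c_\Lambda\varepsilon n$$

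for every $v$ that lies in $\bigcap_I\mathcal K_{I,r_I}$ for some positive integers $r_I$ with $\sum_Ir_I^2\le\Lambda q$.

*Proof.* Constants in this proof may depend on $\Lambda$. Adjoints refer to $\langle\cdot,\cdot\rangle_*$. Put $Q=L^*L$ and

$$a_I(v)=P_IQP_{I^c}Wv+2P_IL^*x .$$

Then

$$\|LWv+x\|_*^2-\|x\|_*^2=\sum_I\Big(\|LP_IWv\|_*^2+\langle P_IWv,a_I(v)\rangle_*\Big). \tag{9}$$

The map $Q$ is $\Lambda^2$-bounded, so

$$N_{P_IQP_{I^c}}(Y)\le\frac cn\sum_{j,t}\Big\|P_I\sum_\tau\hat Q_{t\tau}\hat Y_{j\tau}\Big\|_F^2\le\frac{c|I|}n\sum_{j,t}\Big(\sum_\tau\|\hat Q_{t\tau}\|\,|\hat Y_{j\tau}|\Big)^2\le\frac cq\|Y\|_*^2 .$$

By thinness and Theorem 3, w.h.p.

$$w(\mathcal K_{I,r})\le2r\varepsilon/\sqrt q,\qquad w(a_I(\mathcal K_{I,r}))\le cr\varepsilon/q. \tag{10}$$

Both sets are determined by the rows outside $I$. Condition on those rows, and assume (10).

*The quadratic term.* View $LP_IWv$ as a linear function of $(X_{ij})_{i\in I,\,j\in[n]}$. Its matrix is linear in $v$. It has operator norm at most $c\|v\|_*/\sqrt n$, and Frobenius norm at most $c\sqrt{n/q}$ for $v\in\mathcal B$. By (b), these matrices have $\gamma_2\le cr\varepsilon\sqrt{n/q}$. Inequality (c) with $u=n^{3/4}$ gives, w.h.p.,

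$$\sup_{v\in\mathcal K_{I,r}}\big|\|LP_IWv\|_*^2-N_{LP_I}(v)\big|\le cr^2\varepsilon n/q. \tag{11}$$

*The linear term.* Fix an integer $r'\ge1$. Let $v$ range over $\mathcal K_{I,r}$, and let $a$ range over the elements of $a_I(\mathcal K_{I,r})$ with $\|a\|_*\le r'\sqrt{n/q}$. The process

$$\langle P_IWv,a\rangle_*=n^{-1/2}\sum_{i\in I}\sum_jX_{ij}\sigma_{ij}\sqrt{\mu_i/\mu_j}\,(\hat a\hat v^\top)_{ij}$$

has increments of $\psi_2$-norm at most $c(\|a-a'\|_*+r'q^{-1/2}\|v-v'\|_*)$. Each of its values has $\psi_2$-norm $O(\sqrt n)$. By (10) and (b) with $u=n^{1/4}$, w.h.p.

$$\sup_{a,v}|\langle P_IWv,a\rangle_*|\le crr'\varepsilon n/q. \tag{12}$$

*Summation.* When $\|W\|\le c$, writing $P_IQP_{I^c}=P_IQ-P_IQP_I$ shows that $\sum_I\|a_I(v)\|_*^2\le cn$. For each $v$ we can therefore choose the integers $r'_I$ with $\sum_I(r'_I)^2\le cq$. Only boundedly many triples $(I,r,r')$ occur, so (11) and (12) hold for all of them w.h.p. Summing in (9), and using (4) and Cauchy–Schwarz, completes the proof. ∎

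To produce thin sets, we treat the contribution of block $I$ as a disturbance. Put

$$H_I=\mathcal GP_{I^c},\qquad\mathcal E_{I,r}=\Big\{\mathcal GE:\ E=P_IE,\ \sum_t\theta_t\|E_t\|^2\le r^2n/q\Big\}.$$

By (a) and Cauchy–Schwarz,

$$w(\mathcal E_{I,r})\le\frac cn\,r\sqrt{n/q}\,\Big(|I|\sum_t\theta_t\Big)^{1/2}\le\frac{cr}q. \tag{13}$$

If $\|W\|\le c$ and $y\in\mathcal B$, then $\sum_I\sum_t\theta_t\|P_IWy_t\|^2\le cn$. Hence for any $y,v\in\mathcal B$ there are positive integers $r_I$ such that

$$\sum_Ir_I^2\le cq,\qquad\mathcal GWy\in H_IWy+\mathcal E_{I,r_I},\qquad\mathcal GWv\in H_IWv+\mathcal E_{I,r_I}. \tag{14}$$

## V. Global Contraction below the Threshold

**Theorem 5.** Suppose that there are a constant $\gamma_0<1$ and vectors $\mu\in[1,K]^n$ such that, entrywise,

$$\mu^\top\Gamma(z)\le\gamma_0^2\,\mu^\top\qquad\text{for all }|z|=1. \tag{15}$$

Then (1) has the uniform echo state property. On the same event, (3) holds with $W$ replaced by any matrix $A$ with $\|A-W\|\le\alpha$.

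*Proof.* Enlarging $K$, we may assume $R\le K$. We choose integers $J$ and $T$, and then $\alpha\le1$, at the end of the proof. We work on the event $\|W\|\le c$.

*Step 1: the mean-square gain.* We have $(\mu^\top\Gamma(z))_j=\sum_iS_{ij}\|\operatorname{diag}(\mu)^{1/2}G(z)e_i\|^2$. This is Lipschitz in $z$ near the unit circle, uniformly in $j$ and $n$. So we can fix $\theta\in(\lambda,1)$ and $\gamma<1$ such that (15) holds on $|z|=\theta$ with $\gamma$ in place of $\gamma_0$.

Put $\tilde Y(z)=\sum_t\theta_tY_tz^{-t}$. Since $G(z)=\sum_{k\ge1}G_kz^{-k}$, Parseval's identity gives

$$N_{\mathcal G}(Y)\le\int_{|z|=1}\sum_j(\mu^\top\Gamma(\theta z))_j\,|\tilde Y_j(z)|^2\,\frac{|dz|}{2\pi}\le\gamma^2\|Y\|_*^2. \tag{16}$$

By (4), the same bound holds for every $N_{H_I}$.

*Step 2: reduction to a window.* All trajectories under consideration satisfy $\|s_t\|\le c\sqrt n$. Let $\delta_t$ be a derivative of $s_t$ with respect to the initial state. Put

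$$h_t=Cs_t+b_t,\qquad y_t=\phi(h_t),\qquad p_t=C\delta_t,\qquad v_t=\phi'(h_t)\circ p_t ,$$

so that $\delta_{t+1}=M\delta_t+BAv_t$. We will show that w.h.p., on every window of every such trajectory,

$$\|\delta_{t_0+T}\|\le\tfrac12\max_{0\le t<T}\|\delta_{t_0+t}\|. \tag{17}$$

This gives $\|\delta_t\|\le c^T2^{-\lfloor t/T\rfloor}\|\delta_0\|$. Integrating along the segment from $s_0$ to $s_0'$ then gives (3).

Shift time so that $t_0=0$, and scale the maximum in (17) to $\sqrt n$. Then $y,v\in\mathcal B$. Solving the linear recursions gives

$$h\in\mathcal GWy+Z_0,\qquad p\in\mathcal GWv+Z_0. \tag{18}$$

Here $Z_0$ is the deterministic set of paths with columns $d'_t+d''_t$, where:

- $\|d'_t\|\le c(\lambda^t+\alpha)\sqrt n$. This accounts for the initial state and for $A-W$.
- $\|d''_t\|\le c\sqrt n$, and $d''_t$ lies in the span of the vectors $b$ and $CM^ku$ with $(b,u)\in U$ and $k<T$. This accounts for the inputs.

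That span has dimension at most $(T+1)\alpha n$. The path $p$ has no input term. Hence

$$w(Z_0)\le c(\theta^T+\sqrt{T\alpha}),\qquad\|p-\mathcal GWv\|_*\le c(\theta^T+\alpha)\sqrt n. \tag{19}$$

*Step 3: clipping.* The product $\phi'(h)\circ p$ is sensitive to $h$ where $p$ is large, so we clip $p$. For $a\ge0$ we have $\sum_{j\in\mathbb Z}2^j(a-2^j)_+\le2a^2$. Also $\sum_t\theta_t\|p_t\|^2\le cn$. Therefore some $m\in\{2^{J+1},\dots,2^{2J}\}$ satisfies

$$\sum_{i,t}\theta_t(|p_{it}|-m)_+\le\frac{cn}{Jm}.$$

Let $[\cdot]_m$ clip entries to $[-m,m]$. For this $m$,

$$v\in\phi'(h)\circ[p]_m+\mathcal R_m,\qquad\mathcal R_m=\Big\{Y\in\mathcal B:\sum_t\theta_t\|Y_t\|_1\le\frac{cn}{Jm}\Big\}. \tag{20}$$

A standard Gaussian variable satisfies $|\xi|\le a+(|\xi|-a)_+$ and $\mathbb E(|\xi|-a)_+^2\le e^{-a^2/2}$. Taking $a=4\sqrt J$ and using $m\le4^J$, we get

$$w(\mathcal R_m)\le c\Big(\frac a{Jm}+e^{-a^2/4}\Big)\le\frac c{m\sqrt J}. \tag{21}$$

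*Step 4: thin sets.* For each of the $J$ possible values of $m$, take $q=\lceil m^2\sqrt J\rceil$ blocks. We require $T$ and $\alpha$ to make $w(Z_0)\le1/q$ for all these $q$. For a block $I$, define families by $\mathcal Y_0=\mathcal V_0=\mathcal B$ and

$$\mathcal Y_{k+1}=\phi(H_IA\mathcal Y_k+Z),$$

$$\mathcal V_{k+1}=\Pi\Big(\phi'(H_IA\mathcal Y_k+Z)\circ[H_IA\mathcal V_k+Z]_m+\mathcal R_m\Big).$$

Each occurrence of a set ranges over that set independently. By induction, these families satisfy (7) with $H=H_I$. They do not depend on the rows of $A$ in $I$.

Fix $\beta>1$ with $\beta\gamma<1$, and define $\beta'$ by $\beta^{-2}+(\beta')^{-2}=1$. Then

$$\|\phi'(h)\circ[p]_m-\phi'(h')\circ[p']_m\|_*^2\le\beta^2\|p-p'\|_*^2+(\beta'Km)^2\|h-h'\|_*^2 .$$

Inequality (a), Theorem 3, (16) and (21) now give

$$\bar w_\omega(\mathcal Y_{k+1})\le\gamma\,\bar w_\omega(\mathcal Y_k)+\omega,$$

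$$\bar w_\omega(\mathcal V_{k+1})\le\beta\gamma\,\bar w_\omega(\mathcal V_k)+cm\big(\bar w_\omega(\mathcal Y_k)+\omega\big)+\frac c{m\sqrt J}.$$

Both recursions contract, and both start from $w(\mathcal B)\le c$. For some $k$ independent of $n$, we therefore have

$$\bar w_\omega(\mathcal V_k)\le c\Big(m\omega+\frac1{m\sqrt J}\Big).$$

Take $Z=Z_0+\mathcal E_{I,r}$. By (13), we can take $\omega=cr/q$ with $w(Z)\le\omega/2$. Our choice of $q$ gives

$$\frac mq\le\frac1{m\sqrt J}\le\frac{\sqrt2\,J^{-1/4}}{\sqrt q}.$$

Thus $\mathcal K_{I,r}=\mathcal V_k(W,Z_0+\mathcal E_{I,r})$ is $(I,r\varepsilon/\sqrt q)$-thin with $\varepsilon=cJ^{-1/4}$. We take $J$ large enough that $\varepsilon\le1$.

*Step 5: conclusion.* Apply Theorem 4 with $L=\mathcal G$, $x=0$ and $\Lambda=c$, once for each value of $m$. The resulting event does not refer to any trajectory, input or time.

Given a window, choose $m$ as in Step 3 and the $r_I$ as in (14). By (14), (18), (20) and induction on $k$, the paths $y$ and $v$ lie in $\mathcal Y_k$ and $\mathcal V_k$, evaluated at $(W,Z_0+\mathcal E_{I,r_I})$, for every $k$. So $v\in\bigcap_I\mathcal K_{I,r_I}$. Theorem 4 and (16) give

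$$\|\mathcal GWv\|_*^2\le\gamma^2\|v\|_*^2+cJ^{-1/4}n .$$

Since $\|v\|_*\le\|p\|_*$, it follows from (19) that

$$(1-\gamma)\|v\|_*\le c(J^{-1/8}+\theta^T+\alpha)\sqrt n .$$

Finally, $\lambda<\theta$ and Cauchy–Schwarz give

$$\|\delta_T\|\le K\lambda^T\sqrt n+c\sum_{t<T}\lambda^{T-1-t}\|v_t\|\le c(J^{-1/8}+\theta^T+\alpha)\sqrt n .$$

Choose $J$ large, then $T$ large, then $\alpha$ small, so that the right side is at most $\sqrt n/2$ and the requirements of Step 4 hold. This proves (17). ∎

## VI. Necessity and the Exact Threshold

### A. Linear stability forces $\kappa<1$

Since $\|G(z)\|\le c$ on the unit circle, every entry of $\Gamma(z)$ lies in $[0,c/n]$ there.

**Theorem 6.** Suppose that, for constants $D$ and $\rho<1$, w.h.p. $\|(M+BWC)^t\|\le D\rho^t$ for all $t$. Then $\limsup_n\kappa<1$.

*Proof.* We may restrict attention to those $n$ with $\kappa\ge1/2$. Let $z$ attain the maximum in (2). Let $\varpi\ge0$ be a left Perron vector of $\Gamma(z)$ with $\sum_k\varpi_k=n$. The entry bound gives $\varpi_j=\kappa^{-1}\sum_k\varpi_k\Gamma(z)_{kj}\le c$. Write $\|f\|_\varpi^2=\sum_k\varpi_k|f_k|^2$.

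Put $y_0=\mathbf 1$, and $y_t=C(M+BWC)^{t-1}BW\mathbf 1$ for $t\ge1$. Then $y_t=\sum_{\tau<t}G_{t-\tau}Wy_\tau$ for $t\ge1$, and w.h.p. $\|y_t\|\le c\rho^t\sqrt n$ for all $t$. The vector $f=\sum_{t<T}y_tz^{-t}$ therefore satisfies

$$\|f\|\le c\sqrt n,\qquad\|f-\mathbf 1-G(z)Wf\|\le c\rho^T\sqrt n. \tag{22}$$

Work with paths of length $T\ge2$, with $\mu=\mathbf 1$ and any fixed $\theta$. Enlarge $K$ so that $y\in\mathcal B$. Let $\mathcal K(A,Z)$ be the set of solutions of

$$Y=\Pi(H_IAY+d),\qquad d\in Z .$$

This equation determines $Y$ column by column. When $\|A\|\le c$, the solution is a $c_T$-Lipschitz function of $d$. The family is admissible and ignores the rows in $I$.

Let $e$ be the path $(\mathbf 1,0,\dots,0)$. By (13), the set $\mathcal K(W,e+\mathcal E_{I,r})$ is $(I,c_Tr/q)$-thin. By (14), it contains $y$ when $r=r_I$. So Theorem 4 applies with $\varepsilon=c_T/\sqrt q$, for $q$ large.

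Define $L$ by letting the first two columns of $\widehat{LY}$ be the real and imaginary parts of $\operatorname{diag}(\varpi)^{1/2}G(z)\sum_tY_tz^{-t}$, with the other columns zero. This map is $c_T$-bounded. Let $\hat x$ have first column $(\sqrt{\varpi_k})_k$ and the other columns zero. Then $\|x\|_*^2=n$ and $N_L(y)=\kappa\|f\|_\varpi^2$. Theorem 4 gives, w.h.p.,

$$\big|\,\|\mathbf 1+G(z)Wf\|_\varpi^2-n-\kappa\|f\|_\varpi^2\big|\le c_Tn/\sqrt q .$$

Combine this with (22), choosing first $T$ and then $q$ large. We obtain $(1-\kappa)\|f\|_\varpi^2\ge n/2$. Since $\|f\|_\varpi^2\le cn$, this gives $1-\kappa\ge1/(2c)$. ∎

### B. The two conditions meet

**Theorem 7.** Let $\phi(0)=0$ and $\phi'(0)=1$. Assume one of the following.

- **(A)** $S_{ij}=g^2/n$ for all $i,j$.
- **(B)** There is a point $z_0$ on the unit circle such that $|G(z)_{ki}|\le|G(z_0)_{ki}|$ for all $k,i$ and all $|z|=1$.

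Then the following are equivalent.

1. $\limsup_n\kappa<1$.
2. The networks (1) have the uniform echo state property.
3. For some $D$ and $\rho<1$, w.h.p. $\|(M+BWC)^t\|\le D\rho^t$ for all $t$.

In case (A), $\kappa=g^2\max_{|z|=1}n^{-1}\|G(z)\|_F^2$.

*Proof.* Differentiating (3) at the zero trajectory shows that 2 implies 3. Theorem 6 shows that 3 implies 1. By Theorem 5, it remains to derive (15) from 1 for all large $n$. Fix $\gamma_0$ with $\limsup_n\kappa<\gamma_0^2<1$.

In case (A), every column of $\Gamma(z)$ sums to $g^2\|G(z)\|_F^2/n$. This number is therefore its spectral radius, and $\mu=\mathbf 1$ satisfies (15).

In case (B), put $\Gamma=\Gamma(z_0)$ and

$$\mu^\top=\mathbf 1^\top\sum_{k\ge0}(\Gamma/\gamma_0^2)^k .$$

Then $\mu\ge\mathbf 1$, and $\mu^\top\Gamma(z)\le\mu^\top\Gamma\le\gamma_0^2\mu^\top$. We must bound $\mu$ independently of $n$, although $\Gamma$ may have Jordan blocks of size comparable to $n$. We use a classical resolvent estimate [22], whose proof is short.

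Write $\Gamma$ in Schur form as $\Delta+F$, with $\Delta$ diagonal and $F$ strictly upper triangular. Put $E=(\gamma_0^2I-\Delta)^{-1}F$. This matrix is strictly upper triangular, and $\|E\|_F\le c\|\Gamma\|_F\le c$. If $l_i$ is the norm of its $i$th row, then $|(Ex)_i|\le l_i\|x_{>i}\|$. Iterating gives

$$\|E^k\|^2\le\sum_{i_1<\dots<i_k}l_{i_1}^2\cdots l_{i_k}^2\le\frac{\|E\|_F^{2k}}{k!}.$$

Summing the Neumann series gives $\|(\gamma_0^2I-\Gamma)^{-1}\|\le c$, and hence $\|\mu\|\le c\sqrt n$. Finally,

$$\mu_j=1+\gamma_0^{-2}\sum_k\mu_k\Gamma_{kj}\le1+c\|\mu\|_1/n\le c .$$

After enlarging $K$, condition (15) holds. ∎

Condition (B) holds with $z_0=1$ whenever $M,B,C$ are entrywise nonnegative. It also holds whenever $G(z)$ is a scalar multiple of the identity.

**Remark 8.** Without (A) or (B), the condition $\kappa<1$ need not suffice, because an input can move energy between frequencies. Take two populations of size $n/2$, with $M=\operatorname{diag}(aI,-aI)$, $0<a<1$, $B=C=I$ and $\phi=\sin$. Let $S_{ij}=2g^2/n$ between the populations, and $S_{ij}=0$ within them. Then

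$$\kappa=\max_{|z|=1}\frac{g^2}{|z^2-a^2|}=\frac{g^2}{1-a^2}.$$

If $\kappa<1$, the linearization satisfies statement 3. Indeed, $MW=-WM$ gives $(M+W)^2=a^2I+W^2$. Also, for any $g'>g$, Theorem 7 applied to $W/g'$ with zero linear part gives $\|W^k\|\le c\,(g')^k$ for all $k$ w.h.p. Hence $\|(M+W)^{2t}\|\le c\,(a^2+g'^2)^t$.

Now apply $b_t=\pi\mathbf 1$ at odd times and zero input otherwise. The zero state remains a trajectory, and along it $\delta_{t+1}=(M+(-1)^tW)\delta_t$. Multiplying the second half of $\delta_t$ by $(-1)^t$ turns this into the constant recursion with matrix $aI+\operatorname{diag}(I,-I)W$. For that system $\kappa=g^2/(1-a)^2$. By Theorem 6, the uniform echo state property fails whenever $1-a\le g<\sqrt{1-a^2}$.

## VII. Case Studies

Let $\phi=\tanh$. In each case below, Theorem 7 gives the exact threshold.

*1) Long linear memory.* Let $M=aP$, where $P$ is the cyclic shift and $0<a<1$. Let $B=C=I$ and $S_{ij}=g^2/n$. A Riemann sum gives $\kappa\to g^2/(1-a^2)$, so the condition is

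$$a^2+g^2<1 .$$

In contrast, testing $G(1)W$ on the left with $\mathbf 1/\sqrt n$ shows that the small-gain condition $\max_{|z|=1}\|G(z)W\|<1$ fails w.h.p. once $g>1-a$. At $a=0.99$ it allows at most $g=0.01$, while the threshold is about $0.141$. The ratio is unbounded as $a\to1$.

*2) Jordan blocks.* Keep $B,C,S$ as above. Let $M$ be a direct sum of Jordan blocks of fixed size $d$ with eigenvalue $a\in[0,1)$. Then

$$\kappa=g^2\sum_{k=1}^d\Big(1-\frac{k-1}d\Big)(1-a)^{-2k}.$$

For $a>0$, the critical gain decays exponentially in $d$, although the spectrum of $M$ does not change. If the blocks occupy only $o(n)$ coordinates and $M=aI$ elsewhere, then $\kappa\to g^2/(1-a)^2$. The blocks thus contribute in proportion to the dimension they occupy.

*3) Cell types and units with internal dynamics.* Let all units have the same stable transfer function $f$, so that $G=fI$, and let $S$ be arbitrary. Then

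$$\kappa=\operatorname{spr}(S)\max_{|z|=1}|f(z)|^2 .$$

This combines the criteria of [4] and [5]. It also covers identical leaky or oscillatory units placed after the activation, because a scalar filter commutes with $W$. If $S$ is block triangular, as in a stack of reservoirs, bounded couplings between the layers do not move the threshold.

## VIII. Conclusion and Future Work

We determined the exact threshold for dimension-free global forgetting in two classes of structured random recurrent networks. In both, stability of the linearization controls every trajectory, including those chosen with knowledge of the weights. The guarantee survives any sufficiently small operator-norm change of the weights.

Several questions remain. Outside cases (A) and (B), there is a gap between the sufficient condition (15) and the necessary condition of Theorem 6, and Remark 8 shows that the latter is not the answer. We have not treated continuous time, non-smooth activations, or heterogeneous filters placed between the activation and $W$. The proof also gives no useful estimate of how large $n$ must be.
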